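\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{booktabs,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\tY}{\tilde{\mathbf{Y}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cXl}{\mathcal{X}_{\rm loc}}

\begin{document}

\title{\bf How Much of a Tensor Panel Can Be Missing?\\
\large Tensor PCA and Low-Degree Lower Bounds for Data Observed in Spells}
\author{Claude}
\date{Autonomous unpublished manuscript}
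\maketitle

\begin{abstract}
We study imputation in a strong tensor factor model with Gaussian errors and bounded ranks, loadings, and factors. The data arrive in randomly placed spells of $b\geq12$ consecutive periods, short relative to the sample. For an $N\times N\times N$ panel, sampling single entries leads to the familiar barrier of $N^{3/2}$ observations. With spells we find two thresholds, both up to logarithms. If the factor path is otherwise unrestricted, tensor PCA based on pairwise products is consistent from $N^{3/2}\sqrt b$ entries, and no low-degree estimator does better. If the factors are strong within every quarter of a spell and $b\leq N^{1/3}$, a polynomial-time algorithm that chains local factor estimates needs only $N^{4/3}$ entries. Ordinary low-degree estimators cannot match this algorithm. We therefore consider a larger class, which may also process an unlabeled sample without any restriction, and prove that its threshold is $N^{4/3}$. The results cover every order $d\geq3$ and all polynomially related dimensions.
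\end{abstract}

\noindent\textbf{Keywords:} Multidimensional panel data, tensor factor models, block missingness, imputation, tensor completion, low-degree lower bounds.

\newpage

\section{Introduction}

Many panels in economics and finance have several cross-sectional dimensions, such as firms and their characteristics. \cite{bgp} model such a panel as a tensor of small multilinear rank plus noise, with no restrictions on the dynamics of the factors. They show that PCA applied to the matricizations of the tensor (TPCA) is rate-optimal when the factors are strong, and they refine it by alternating least squares (ALS).

\smallskip

Their theory concerns complete panels, whereas their application concerns missing values. There they run TPCA on the pairwise covariances of \cite{xp}, within five-year windows, after masking the data either entry by entry or in blocks of one year. We ask how far imputation can be pushed when the masking by blocks becomes heavy. Our model is a stylized one in which the surviving data are spells of $b$ consecutive periods, scattered at random over series and dates.

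\smallskip

Factor-based imputation under general missing patterns is developed in \cite{bn}, \cite{xp}, and \cite{cl}. The smallest usable sample is the subject of the tensor completion literature. When single entries of an $N\times N\times N$ tensor are sampled uniformly, about $N^{3/2}$ of them suffice in polynomial time; see \cite{bm}, \cite{ms}, and \cite{xyz}. \cite{bm} give evidence that this cannot be improved. Nearly linear sample sizes are possible under purpose-built designs that contain whole fibers, or pairs of entries arbitrarily far apart along a fiber; see \cite{zhang} and \cite{lmsz}. Short spells provide neither, since they only link nearby dates of a single series.

\smallskip

We obtain three results for the strong factor model with Gaussian errors and bounded ranks, loadings, and factors. For an $N\times N\times N$ panel with $12\leq b\leq N^{1/3}$, and up to logarithms, they are as follows. (a) With an unrestricted factor path, a sample-splitting version of pairwise TPCA is consistent from $N^{3/2}\sqrt b$ entries, and no low-degree estimator improves on it. (b) If the factors are strong within every quarter of a spell, a chained version of TPCA is consistent from $N^{4/3}$ entries. This is below the barrier for entries missing completely at random, and it does not depend on $b$. (c) The exponent $4/3$ is optimal in a class that combines low-degree polynomials with unlimited computation on unlabeled spells. We are not aware of earlier thresholds for this sampling scheme.

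\smallskip

The exponent has a simple explanation. Suppose that $m$ entries are observed. Spells reveal how the factor coordinates at neighboring dates are related, but the errors in these links add up like a random walk. A common coordinate system therefore survives for about $mb^2/N$ periods, and the time dimension shrinks to $K\asymp N^2/(mb^2)$ windows. TPCA on an $N\times N\times K$ tensor needs $N\sqrt K$ spells, and $m/b=N\sqrt K$ gives $m=N^{4/3}$.

\smallskip

The usual low-degree framework, see \cite{sw} and \cite{kun}, misses this effect. We prove that it predicts $N^{3/2}\sqrt b$ even in case (b), which is why (c) uses a larger class. Our lower bounds are unconditional within the stated classes. They are not statements about all polynomial-time algorithms.

\smallskip

Several ingredients are borrowed. Aligning overlapping submatrices along a chain appears in \cite{by} and \cite{zt}, and instrumental variables in factor analysis go back to \cite{mad}. That a continuous symmetry obstructs synchronization over long distances is known from \cite{abbe}. The lower bound uses the expansion of random linear systems, as in \cite{scho}, and a dual certificate in the spirit of \cite{sohn}.

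\smallskip

Section~\ref{sec:model} describes the model. Section~\ref{sec:alg} gives the algorithms and their rates, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\paragraph{Notation:} We put $[N]=\{1,\dots,N\}$ and write $\iota_i$ for the $i^{\rm th}$ standard basis vector. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_{\rm F}$. The mode-$j$ matricization of $\bX$ is $\bX_{(j)}$, and $\times_j$ is the mode-$j$ product. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, do not depend on the dimensions or on $\bX$. We abbreviate ``with probability approaching one'' as w.p.a.1.

\section{Tensor Factor Models Observed in Spells}\label{sec:model}

Fix $d\geq3$, $\kappa\geq2^d$, and $\sigma>0$. The common component is
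\[
\bX=\bG\bigtimes_{j=1}^d\Lambda_j\in\R^{N_1\times\dots\times N_d},\qquad\Lambda_j\in\R^{N_j\times R_j}.
\]
The last mode is time. We put $T=N_d$ and let $f_t^\top$ be the rows of $\Lambda_d$. A series has a \emph{label} $\bi=(i_1,\dots,i_{d-1})$, and its entries are $x_{\bi,t}=w_\bi^\top f_t$, where $w_\bi\in\R^{R_d}$ is the corresponding fiber of $\bG\bigtimes_{j<d}\Lambda_j$. Put
\[
P=\prod_{j<d}N_j,\qquad\bar N=\max_{j<d}N_j,\qquad\ell=\log(PT).
\]
Limits are taken as $T\to\infty$ with $\log N_j\asymp\log T$ for all $j$.

\begin{assumption}\label{as:spells}
We observe $n$ independent spells of length $b$, where $12\leq b=o(T)$ and $m:=nb\leq PT$. Spell $e$ has a uniformly distributed label $\bi_e$ and an independent start $t_e$, uniform on $\{2-b,\dots,T\}$. Its values are
\[
y_{e,t}=x_{\bi_e,t}+u_{e,t},\qquad t\in\{t_e,\dots,t_e+b-1\}\cap[T],
\]
with errors $u_{e,t}$ that are i.i.d.\ $N(0,\sigma^2)$ and independent of labels and starts.
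\end{assumption}

Thus $m$ is essentially the number of observed entries. A spell covers each date with probability $b/T'$, where $T'=T+b-1$.

\begin{assumption}\label{as:strong}
For every $j\leq d$, (i) $R_j\leq\kappa$; (ii) the eigenvalues of $\Lambda_j^\top\Lambda_j/N_j$ and of $\bG_{(j)}\bG_{(j)}^\top$ lie in $[1/\kappa,\kappa]$; and (iii) the rows of $\Lambda_j$ have norm at most $\kappa$.
\end{assumption}

The non-zero squared singular values of each $\bX_{(j)}$ are then of order $PT$. This is the strong factor model of \cite{bgp} with bounded coherence. It permits factors that vanish over long stretches of time. The next condition rules this out.

\begin{assumption}\label{as:local}
Let $h=\lfloor b/4\rfloor$. For every set $I\subset[T]$ of $h$ consecutive dates, the smallest eigenvalue of $h^{-1}\sum_{t\in I}f_tf_t^\top$ is at least $1/\kappa$.
\end{assumption}

Assumption~\ref{as:local} requires no smoothness. By Hoeffding's inequality, bounded i.i.d.\ factors with a nonsingular covariance satisfy it w.p.a.1 for a suitable $\kappa$, provided that $b/\log T\to\infty$.

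\smallskip

Let $\cX$ be the set of tensors satisfying Assumption~\ref{as:strong}, and let $\cXl$ be the subset that also satisfies Assumption~\ref{as:local}. Estimators may use $\kappa$ and the ranks. The risk over a set $\mathcal S$ is
\[
\mathcal R(\hat\bX,\mathcal S)=\sup_{\bX\in\mathcal S}\frac{\E\|\hat\bX-\bX\|_{\rm F}^2}{\|\bX\|_{\rm F}^2},
\]
so imputing zeros has risk one. The two thresholds are
\[
m_0=\sqrt{PTb}\vee b\bar N\vee T\qquad\text{and}\qquad m_1=(PT^2)^{1/3}\vee b\sqrt P\vee b\bar N\vee T.
\]
We always have $m_1\leq m_0$.

\section{Pairwise and Chained Tensor PCA}\label{sec:alg}

\subsection{Algorithms}

Split the spells into $d+5$ folds of size $n_0=\lfloor n/(d+5)\rfloor$. Let $B=\lfloor T/h\rfloor$ and $I_k=\{(k-1)h+1,\dots,kh\}$ for $0\leq k\leq B$. A spell has \emph{type} $k$ if it starts in $I_{k-1}$. It then covers $I_a$ for every $a\in\{k,k+1,k+2\}$ with $a\leq B$, and we write $y_{e,I_a}\in\R^h$ for these values. Put $\nu=\lfloor n_0h/(2T')\rfloor\asymp m/T$ and $n_1=\lfloor n_0/4\rfloor$.

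\smallskip

Given a width $W$, group the types into $K=\lfloor(B-2)/W\rfloor$ windows. Window $s$ consists of the $W$ types starting from $k_s=(s-1)W+1$. Each spell of type $k\leq KW$ is summarized by a vector $\zeta_e$ in one of two ways:
\begin{itemize}
\item \emph{Pairwise TPCA} uses $W=1$ and $\zeta_e=y_{e,I_k}/\sqrt h$. It multiplies values only when they have the same date, as a pairwise covariance does.
\item \emph{Chained TPCA} uses $W=(B-2)\wedge\lceil\nu h/\ell\rceil$ and $\zeta_e=\hat\Psi_kV_k^\top y_{e,I_k}/\sqrt h$, with $V_k$ and $\hat\Psi_k$ from Algorithm~\ref{alg:chain}. This expresses all spells of a window in the same factor coordinates.
\end{itemize}
Both versions then run Algorithm~\ref{alg:tpca}. There, $\tY$ denotes the rescaled zero-filled tensor of a fold, with entries $\frac{PT'}{n_0b}\sum_ey_{e,t}$, where the sum is over the spells of the fold that cover $(\bi,t)$. If a fold has too few spells of the required types, the output is zero.

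\begin{algorithm}[ht]
\caption{Chaining}\label{alg:chain}
\begin{enumerate}
\item For $k\in[B]$, take the first $\nu$ spells of type $k$ in fold 1. Let $V_k\in\R^{h\times R_d}$ hold the leading left singular vectors of the matrix with columns $y_{e,I_k}$.
\item For $k\in[B-2]$, take the first $\nu$ spells of type $k$ in fold 2. With $z_{e,a}=V_a^\top y_{e,I_a}/\sqrt h$, compute the instrumental variables estimate
\[
\hat\Phi_k=\Big(\sum_ez_{e,k}z_{e,k+2}^\top\Big)\Big(\sum_ez_{e,k+1}z_{e,k+2}^\top\Big)^{-1}.
\]
\item For $k$ in window $s$, put $\hat\Psi_k=\hat\Phi_{k_s}\cdots\hat\Phi_{k-1}$, with $\hat\Psi_{k_s}=I$. Replace $\hat\Psi_k$ by zero if its norm exceeds $4\kappa^2$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{TPCA for spells}\label{alg:tpca}
\begin{enumerate}
\item Take the first $n_1$ spells with type in $[KW]$ in fold 3. For $j<d$, let $c_e\in[PK/N_j]$ encode the window of $e$ and its indices other than $i_{e,j}$, and put
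\[
\hat M_j=\frac{\sqrt{PK}}{n_1}\sum_e\iota_{i_{e,j}}(\iota_{c_e}\otimes\zeta_e)^\top.
\]
Compute $\hat M_j'$ in the same way from fold 4.
\item For $j<d$, let $\hat\Pi_j$ project on the $R_j$ leading eigenvectors of $\hat\Sigma_j=(\hat M_j\hat M_j'^\top+\hat M_j'\hat M_j^\top)/2$.
\item For $j=d,1,\dots,d-1$, form $\tY$ from a new fold, and set $\hat\Pi_j$ to the projection on the $R_j$ leading left singular vectors of $(\tY\bigtimes_{l\neq j}\hat\Pi_l)_{(j)}$.
\item Form $\tY$ from the last fold and return $\hat\bX=\tY\bigtimes_{j<d}\hat\Pi_j$.
\end{enumerate}
\end{algorithm}

Both versions run in polynomial time. Step 3 of Algorithm~\ref{alg:tpca} is one sweep of ALS. Note that Algorithm~\ref{alg:chain} never looks at the labels.

\subsection{Rates of Consistency}

Let $\Pi_j$ be the projection on the column space of $\Lambda_j$. Put $r_j=bN_j/m$ for $j<d$ and $r_d=T/m$.

\begin{theorem}\label{thm:upper}
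Let Assumption~\ref{as:spells} hold, and consider either
\begin{itemize}
\item[(i)] pairwise TPCA with $\mathcal S=\cX$ and $m\geq\ell^{20}m_0$; or
\item[(ii)] chained TPCA with $\mathcal S=\cXl$ and $m\geq\ell^{20}m_1$.
\end{itemize}
Then $\mathcal R(\hat\bX,\mathcal S)\to0$. Moreover, uniformly over $\mathcal S$ and for every $j\leq d$,
\[
\|\hat\Pi_j-\Pi_j\|_{\rm F}^2=O_P(r_j)\qquad\text{and}\qquad\frac{\|\hat\bX-\bX\|_{\rm F}^2}{PT}=O_P\left(\frac{b\bar N+T}{m}\right).
\]
\end{theorem}

\begin{remark}
For bounded $b$, the rate for mode $j$ is $N_j/m$. This is the strong factor rate in Theorem 3.1 of \cite{bgp}, with the size $PT$ of the complete panel replaced by the number of observed entries. We have not optimized the powers of $\ell$.
\end{remark}

\begin{remark}
If all dimensions equal $N$, then $m_0=N^{d/2}\sqrt b$ and $m_1=N^{(d+1)/3}\vee bN^{(d-1)/2}$. For bounded $b$, chaining lowers the exponent from $d/2$ to $4/3$ when $d=3$, to $5/3$ when $d=4$, and to $(d-1)/2$ when $d\geq5$.
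\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Two Classes of Estimators}

Let $\Omega=(\bi_e,t_e)_{e\leq n}$ be the pattern of observations and $y_e$ the vector of values of spell $e$. An \emph{anonymous sample} $\mathcal A$ consists of $n$ further independent spells from the same $\bX$, with their starts and values kept and their labels erased.

\begin{definition}
An \emph{assisted estimator of degree $D$} has entries
\[
\hat x_{\bi,t}=\sum_{S\subset[n],\,|S|\leq D}g_{S,\bi,t}\big(\Omega,\mathcal A,(y_e)_{e\in S}\big),
\]
where the $g_{S,\bi,t}$ are measurable functions of at most polynomial growth. The estimator is \emph{plain} if it does not depend on $\mathcal A$.
\end{definition}

Plain estimators include all polynomials of degree $D$ in the observed values, with coefficients that depend arbitrarily on the pattern. Powers of pairwise covariance matrices are an example. An assisted estimator may first run Algorithm~\ref{alg:chain} on $\mathcal A$. It may equally run any other procedure on $\mathcal A$, including exact Bayesian inference on the factor path.

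\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:spells} hold and $1\leq D\leq\min_j\sqrt{N_j}$. The following bounds hold uniformly over estimators of degree $D$.
\begin{itemize}
\item[(i)] If $m\leq m_0/(D\ell)^{4d+4}$, then every assisted estimator has $\mathcal R(\hat\bX,\cX)\geq1-o(1)$.
\item[(ii)] If $m\leq m_1/(D\ell)^{4d+4}$, then every assisted estimator has $\mathcal R(\hat\bX,\cXl)\geq1-o(1)$.
\item[(iii)] If $m\leq m_0/(D\ell)^{4d+4}$, then every plain estimator has $\mathcal R(\hat\bX,\cXl)\geq1-o(1)$.
\end{itemize}
\end{theorem}

Below these thresholds, the estimators do no better in the worst case than imputing zeros. The bounds are attained within the same classes:

\begin{theorem}\label{thm:poly}
Let Assumption~\ref{as:spells} hold. If $m\geq\ell^{20}m_0$, some plain estimator of degree $O(\ell)$ has $\mathcal R(\hat\bX,\cX)\to0$. If $m\geq\ell^{20}m_1$, some assisted estimator of degree $O(\ell)$ has $\mathcal R(\hat\bX,\cXl)\to0$.
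\end{theorem}

Table~\ref{tab} collects the results for a cubic panel.

\begin{table}[ht]
\centering
\caption{Number of entries, up to logarithms, for an $N\times N\times N$ panel with $12\leq b\leq N^{1/3}$}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & $\cX$ & $\cXl$\\
\midrule
Plain, polylogarithmic degree (necessary and sufficient) & $N^{3/2}\sqrt b$ & $N^{3/2}\sqrt b$\\
Assisted, polylogarithmic degree (necessary and sufficient) & $N^{3/2}\sqrt b$ & $N^{4/3}$\\
Polynomial time, without assistance (sufficient) & $N^{3/2}\sqrt b$ & $N^{4/3}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Take a cubic panel with $b=12$ and $m\asymp N^a$, where $4/3<a<3/2$. Chained TPCA has vanishing risk over $\cXl$. Yet every plain estimator of degree at most $N^\epsilon$ has risk at least $1-o(1)$, provided that $\epsilon<(3/2-a)/16$. Polynomial time therefore beats polynomially growing degree here, at any fixed noise level. Such a separation is plausible because $\hat\Psi_k$ is a product of polynomially many matrices. See \cite{km} for a related phenomenon on trees.
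\end{remark}

\subsection{A Seasonal Cycle with a Drifting Phase}\label{sec:example}

The hard example is a cycle of period four in which every series has its own lead or lag. Let $Q\geq3$ be an integer. Let $\alpha_{j,i}$, for $j<d$ and $i\in[N_j]$, and $\eta_0,\eta_1,\dots$ be independent and uniform on $\Z_Q=\{0,\dots,Q-1\}$. Put
\begin{equation}\label{eq:cycle}
x_{\bi,t}=a_t\cos\left(\frac{\pi t}{2}+\frac{2\pi}{Q}(\psi_\bi+\theta_t)\right),\qquad\psi_\bi=\sum_{j<d}\alpha_{j,i_j}.
\end{equation}
Divide time into consecutive \emph{years} of $b$ dates and \emph{epochs} of $\xi$ dates, both truncated at $T$. We use three specifications.
\begin{itemize}
\item \emph{Drift:} $\xi=Qb$ and $a_t=1$. In year $r\in\{0,\dots,Q-1\}$ of epoch $k$, the phase is $\theta_t=\eta_0+\dots+\eta_{k-1}+(r\wedge\eta_k)$.
\item \emph{Gap:} $\xi=2b$, with $a_t=1$ in the first year of each epoch and $a_t=0$ in the second. Throughout epoch $k$, $\theta_t=\eta_0+\dots+\eta_{k-1}$.
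\item \emph{Flat:} $\xi=T$, $a_t=1$, and $\theta_t=\eta_0$.
\end{itemize}

The drift specification produces the term $(PT^2)^{1/3}$. Within each epoch, the phase moves by a uniformly distributed angle in steps of $2\pi/Q$. The anonymous spells carry information of order $mb/(TQ)$ about this angle. Once $Q$ slightly exceeds $mb/T$, they cannot align different epochs. The labeled spells then form a sparse random linear system over $\Z_Q$, and a few of its equations say nothing about a new entry.

\section{Conclusion}\label{sec:concl}

When a strong tensor factor model is observed in spells, the amount of missing data that can be tolerated depends on the local behavior of the factors. Without restrictions on that behavior, pairwise TPCA already has the best low-degree threshold, up to logarithms. With locally strong factors, chaining gives a polynomial gain, down to $N^{4/3}$ entries for a cubic panel with short spells, and assisted low-degree estimators can go no further. It remains open whether the $N^{4/3}$ bound extends to all polynomial-time algorithms under a standard hardness assumption. Serially correlated errors, which would invalidate our instruments, are another open case.

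\clearpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs of Upper Bounds}

We use two standard facts.

The first is the matrix Bernstein inequality; see \cite{tropp}, Theorem 1.6. Let $Z_e$ be independent $d_1\times d_2$ matrices with $\|Z_e\|\leq a$, and suppose that $\sum\E Z_eZ_e^\top$ and $\sum\E Z_e^\top Z_e$ have norms at most $v^2$. Then, with probability at least $1-(d_1+d_2)e^{-\ell^3}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_e(Z_e-\E Z_e)\Big\|\leq C\ell^3(v+a).
\end{equation}

The second is the Davis--Kahan--Wedin bound. Suppose that a matrix has rank $R$ and smallest non-zero singular value $s$. Adding $E$ to it changes the projection on its $R$ leading left singular vectors by at most $C\|E\|/s$ in operator norm. The same holds for leading eigenvectors when the matrix is positive semidefinite and $E$ is symmetric.

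\smallskip

Under either set of conditions in Theorem~\ref{thm:upper}, $\nu\gtrsim\ell^{20}$ and $KWh/T'\geq1/2-o(1)$. By Chernoff's inequality, all folds have enough spells with probability at least $1-e^{-\ell^3}$, and we work on this event. Assumption~\ref{as:strong} gives $\|w_\bi\|\leq C$ and
\[
\Sigma_w:=\frac1P\sum_\bi w_\bi w_\bi^\top=\bG_{(d)}\Big(\bigotimes_{j<d}\Lambda_j^\top\Lambda_j/N_j\Big)\bG_{(d)}^\top\succeq\kappa^{-d}I.
\]

Let $F_k$ be the $h\times R_d$ matrix with rows $f_t^\top$, $t\in I_k$. For pairwise TPCA put $M_s=F_s/\sqrt h$. For chained TPCA put
\[
A_k=V_k^\top F_k/\sqrt h,\qquad M_s=\frac1W\sum_{k=k_s}^{k_s+W-1}\hat\Psi_kA_k.
\]
In both cases $\|M_s\|\leq4\kappa^3$. Given folds 1 and 2, a spell with label $\bi$ in window $s$ has $\E\zeta_e=M_sw_\bi$. Put $\Gamma=K^{-1}\sum_sM_s^\top M_s$.

\begin{lemma}\label{lem:chain}
Under the conditions of Theorem~\ref{thm:upper}, $\Gamma\succeq cI$ w.p.a.1.
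\end{lemma}

\begin{proof}
For pairwise TPCA, $\Gamma$ is the average of $f_tf_t^\top$ over all but $O(b)=o(T)$ dates, so the claim follows from Assumption~\ref{as:strong}. Consider chained TPCA, and condition on the starts in folds 1 and 2.

\smallskip
\emph{Step 1: local coordinates.} The matrix in step 1 of Algorithm~\ref{alg:chain} is $Y=F_kZ^\top+U$. Here $Z$ has $\nu$ i.i.d.\ rows $w_{\bi_e}^\top$, and $U$ is an independent Gaussian matrix. By Hoeffding's inequality and \cite{ver}, Theorems 4.4.5 and 4.6.1, with probability at least $1-T^{-2}$,
\begin{gather*}
\|Z^\top Z/\nu-\Sigma_w\|\lesssim\sqrt{\ell/\nu},\qquad\|UZ\|\lesssim\sqrt{\nu(h+\ell)},\\
\|UU^\top-\nu\sigma^2I\|\lesssim\sqrt{\nu(h+\ell)}+h+\ell.
\end{gather*}
Hence
\[
\left\|\frac{YY^\top}{h\nu}-\frac{\sigma^2}{h}I-\frac{F_k\Sigma_wF_k^\top}{h}\right\|\lesssim\sqrt{\ell/\nu}=o(1).
\]
By Assumption~\ref{as:local}, the last matrix has $R_d$ eigenvalues bounded away from zero. So $V_kV_k^\top$ is within $o(1)$ of the projection on the columns of $F_k$. By the union bound, w.p.a.1 the singular values of all $A_k$ lie in $[1/(2\kappa),\kappa]$. Condition on a realization of fold 1 with this property.

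\smallskip
\emph{Step 2: one link.} Write $z_{e,a}=A_a(w_{\bi_e}+\epsilon_{e,a})$. The $\epsilon_{e,a}$ are independent centered Gaussian vectors with covariance of norm at most $C/h$. Put $q_e=w_{\bi_e}+\epsilon_{e,k+2}$ and
\[
S=\frac1\nu\sum_ew_{\bi_e}q_e^\top,\qquad\Xi_a=\frac1\nu\sum_e\epsilon_{e,k+a}q_e^\top,\quad a=0,1.
\]
Then
\[
\hat\Phi_k=A_k(I+E_k)A_{k+1}^{-1},\qquad E_k=(\Xi_0-\Xi_1)(S+\Xi_1)^{-1}.
\]
Let $\mathcal E_k$ be the event that $\|S-\Sigma_w\|\leq\kappa^{-d}/4$, $\|\Xi_1\|\leq\kappa^{-d}/4$, and $\nu^{-1}\sum\|q_e\|^2\leq C$. These are averages of sub-exponential variables, so $\Pr(\mathcal E_k^c)\leq Ce^{-c\nu}$. Thus all $\mathcal E_k$ occur w.p.a.1.

Put $\tilde E_k=E_k\mathbf 1_{\mathcal E_k}$ and $v=1/(\nu h)$. Condition on $(w_{\bi_e},q_e)_e$ satisfying the first and third requirements of $\mathcal E_k$. Then $(\Xi_0,\Xi_1)$ is centered Gaussian with $\E\|\Xi_a\|_{\rm F}^2\leq Cv$, and $\mathcal E_k$ is invariant under changing its sign. We have
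\[
E_k=(\Xi_0-\Xi_1)S^{-1}-(\Xi_0-\Xi_1)S^{-1}\Xi_1(S+\Xi_1)^{-1},
\]
where the first term has mean zero on $\mathcal E_k$ and both inverses are bounded there. Therefore
\begin{equation}\label{eq:link}
\|\E\tilde E_k\|_{\rm F}\leq Cv\qquad\text{and}\qquad\E\|\tilde E_k\|_{\rm F}^2\leq Cv.
\end{equation}

\smallskip
\emph{Step 3: one window.} The $\tilde E_k$ use disjoint sets of spells, so they are independent. Let $\Delta_k=(I+\tilde E_{k_s})\cdots(I+\tilde E_{k-1})-I$. Expanding the square of $\Delta_{k+1}=\Delta_k+(I+\Delta_k)\tilde E_k$ and using \eqref{eq:link} gives
\[
1+\E\|\Delta_{k+1}\|_{\rm F}^2\leq(1+Cv)\left(1+\E\|\Delta_k\|_{\rm F}^2\right).
\]
Since $Wv\leq2/\ell$, we get $\E\|\Delta_k\|_{\rm F}^2\leq C/\ell$ throughout the window.

When all $\mathcal E_k$ occur, the untruncated $\hat\Psi_k$ equals $A_{k_s}(I+\Delta_k)A_k^{-1}$. Its norm exceeds $4\kappa^2$ only if $\|\Delta_k\|\geq1$. So $\|\hat\Psi_kA_k-A_{k_s}\|\leq\kappa\|\Delta_k\|$, whether or not it is truncated. By Jensen's and Markov's inequalities, $K^{-1}\sum_s\|M_s-A_{k_s}\|^2=O_P(1/\ell)$. The claim follows, because $\|M_sx\|^2\geq\|A_{k_s}x\|^2/2-\|M_s-A_{k_s}\|^2$ for unit vectors $x$.
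\end{proof}

The next lemma is a version, for vector-valued entries, of the second-moment bounds used in spectral tensor completion; cf.\ \cite{ms} and \cite{xyz}.

\begin{lemma}\label{lem:cross}
Under the conditions of Theorem~\ref{thm:upper}, for $j<d$ put
\[
\Sigma_j=\frac1P\Lambda_j\bG_{(j)}\Big(\Gamma\otimes\bigotimes_{l\neq j,d}\Lambda_l^\top\Lambda_l\Big)\bG_{(j)}^\top\Lambda_j^\top.
\]
Given any realization of folds 1 and 2, $\|\hat\Sigma_j-\Sigma_j\|\leq C/\ell$ with probability at least $1-e^{-\ell^3/2}$.
\end{lemma}

\begin{proof}
Condition also on which spells of folds 3 and 4 are used. These spells are i.i.d., with $(i_{e,j},c_e)$ uniform on $[N]\times[L]$, where $N=N_j$ and $L=PK/N_j$. Put
\[
\rho=\sqrt{NL}/n_1,\qquad\tau=\sqrt{N/n_1}\lesssim\ell^{-10}.
\]
In case (i), $K\asymp T/b$, so $\rho^2\lesssim PTb/m^2$. In case (ii), $K\lesssim1+\ell T^2/(mb^2)$, so
\[
\rho^2\lesssim\frac{Pb^2}{m^2}+\frac{\ell PT^2}{m^3}.
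\]
In both cases $\rho\lesssim\ell^{-10}$.

Replace each noise vector $u_{e,I_k}$ by zero when its norm exceeds $C\sqrt{h\ell^3}$. This alters the data with probability at most $ne^{-\ell^3}$ and, by symmetry, preserves all conditional means. After dividing by $C\ell^{3/2}$ we may therefore assume $\|\zeta_e\|\leq1$, at the cost of a factor $C\ell^3$ in the final bound.

Drop the index $j$ and let $\bar M=\E\hat M$, so that $\|\bar M\|_{\rm F}\leq1$. Let $A$ be a fixed matrix of the same size, with column blocks $A_c$, $c\in[L]$. Then $\hat MA^\top=\sum_eZ_e$, where $Z_e=\rho\,\iota_{i_e}(A_{c_e}\zeta_e)^\top$. We have $\|Z_e\|\leq\rho\max_c\|A_c\|$ and
\[
\sum_e\E Z_eZ_e^\top\preceq\frac{\|A\|_{\rm F}^2}{n_1}I\preceq\tau^2\|A\|^2I,\qquad\sum_e\E Z_e^\top Z_e\preceq\tau^2AA^\top.
\]
By \eqref{eq:bern},
\begin{equation}\label{eq:A}
\|(\hat M-\bar M)A^\top\|\leq C\ell^3\big(\tau\|A\|+\rho\max_c\|A_c\|\big).
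\end{equation}

The summands of $\hat M'$ have norm at most $\rho$. Its two variance terms are at most $\rho^2/\tau^2$ and $\tau^2$, and for a single block $\hat M'_c$ both are at most $\tau^2$. So \eqref{eq:bern} also gives
\[
\|\hat M'\|\leq C\ell^3(1+\rho/\tau),\qquad\max_c\|\hat M'_c\|\leq C\ell^3.
\]
Apply \eqref{eq:A} to $\hat M$ with $A=\hat M'$, and to $\hat M'$ with $A=\bar M$. This yields
\[
\|\hat M\hat M'^\top-\bar M\bar M^\top\|\leq C\ell^6(\rho+\tau).
\]
On the original scale the bound is $C\ell^9(\rho+\tau)\leq C/\ell$, and $\bar M\bar M^\top=\Sigma_j$ because the blocks of $\bar M$ are $(M_sw_\bi)^\top/\sqrt{PK}$. The failure probabilities sum to at most $(PT)^Ce^{-\ell^3}$.
\end{proof}

\begin{lemma}\label{lem:zero}
Let Assumptions~\ref{as:spells} and \ref{as:strong} hold, and let $H_l\in\R^{N_l\times N_l}$ be fixed with $\|H_l\|_{\rm F}\leq C$. Then, for every $j\leq d$,
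\[
\E\Big\|(\tY-\bX)\bigtimes_{l\neq j}H_l\Big\|_{\rm F}^2\lesssim PT\,r_j.
\]
\end{lemma}

\begin{proof}
Put $H_j=I$ and extend $y_e$ by zeros to $\R^T$. The tensor $\tY$ is a sum of $n_0$ i.i.d.\ terms with $\E\tY=\bX$. So the left side is at most
\[
\frac{(PT')^2}{n_0b^2}\,\E\Big[\|H_dy_e\|^2\prod_{l<d}\|H_l\iota_{i_{e,l}}\|^2\Big].
\]
We have $\E[\|y_e\|^2\mid\bi_e,t_e]\lesssim b$. If $j=d$, the expectation is therefore $O(b/P)$. If $j<d$, we use $\|H_dy_e\|^2\leq\|y_e\|^2\sum_t\|H_d\iota_t\|^2$, where the sum is over the dates of the spell. The expectation is then $O\big((b^2/T)(N_j/P)\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:chain} and Assumption~\ref{as:strong}, w.p.a.1 the matrix $\Sigma_j$ has the same column space as $\Lambda_j$, and its $R_j^{\rm th}$ eigenvalue is at least $c$. By Lemma~\ref{lem:cross}, the projections in step 2 of Algorithm~\ref{alg:tpca} are consistent.

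Consider an update in step 3, and suppose that $\hat\Pi_l$ is consistent for all $l\neq j$. The matrix $(\bX\bigtimes_{l\neq j}\hat\Pi_l)_{(j)}$ has its columns in the span of $\Lambda_j$ and is within $o_P(\sqrt{PT})$ of $\bX_{(j)}$. So its $R_j^{\rm th}$ singular value is at least $c\sqrt{PT}$ w.p.a.1. The new fold is independent of the $\hat\Pi_l$. Lemma~\ref{lem:zero} and the perturbation bound therefore give $\|\hat\Pi_j-\Pi_j\|_{\rm F}^2=O_P(r_j)=o_P(1)$. This applies successively to $j=d,1,\dots,d-1$.

Finally,
\[
\hat\bX-\bX=(\tY-\bX)\bigtimes_{j<d}\hat\Pi_j+\Big(\bX\bigtimes_{j<d}\hat\Pi_j-\bX\Big).
\]
By Lemma~\ref{lem:zero}, the first term has mean square $O(PT\,r_d)$. The second has norm at most $\|\bX\|_{\rm F}\big(1\wedge\sum_{j<d}\|\hat\Pi_j-\Pi_j\|\big)$. This gives the rate and, by bounded convergence, the claim about the risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
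Use the pairwise summaries for the first claim. For the second, use the chained summaries, with folds 1 and 2 taken from $\mathcal A$. In either case $\hat\Sigma_j$ is quadratic in the labeled values, with coefficients that depend on $(\Omega,\mathcal A)$ and are bounded by $(PT)^C$.

The matrix $\Sigma_j$ is always positive semidefinite, with rank at most $R_j$ and norm at most some $C_1$. Its $R_j^{\rm th}$ eigenvalue is at least some $c_1\in(0,1)$ w.p.a.1. By the Weierstrass theorem, a fixed polynomial maps $[-1,C_1+1]$ into $[0,1]$, is at most $1/4$ on $[-1,c_1/4]$, and is at least $3/4$ on $[c_1/2,C_1+1]$. Compose it with the polynomial $x\mapsto\Pr(\mathrm{Bin}(k,x)>k/2)$, where $k=\lceil C\ell\rceil$. The result $\varphi$ has degree $O(\ell)$ and still maps $[-1,C_1+1]$ into $[0,1]$. It is within $1/(PT)$ of zero on the first subinterval and of one on the second. Define
\[
\hat\bX=\tY\bigtimes_{j<d}\varphi(\hat\Sigma_j),
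\]
with $\tY$ from the last fold. This estimator has degree $O(\ell)$.

On the event of Lemma~\ref{lem:cross}, $\|\varphi(\hat\Sigma_j)\|_{\rm F}^2\leq R_j+1$, and $\|\varphi(\hat\Sigma_j)-\Pi_j\|=o_P(1)$. As in the previous proof, this event contributes $o(1)$ to the risk. Its complement has probability at most $de^{-\ell^3/2}$. Since $|\varphi(x)|\leq(2+|x|)^{O(\ell)}$, Gaussian moment bounds give $\E\|\hat\bX\|_{\rm F}^4\leq e^{O(\ell^2)}$. By the Cauchy--Schwarz inequality, the complement also contributes $o(1)$.
\end{proof}

\section{Proofs of Lower Bounds}

Put $\lambda=(D\ell)^{2d+2}$.

\begin{proposition}\label{prop}
Let Assumption~\ref{as:spells} hold and $1\leq D\leq\min_j\sqrt{N_j}$. Take one of the specifications in Section~\ref{sec:example}, and let $\mathcal S=\cX$ for the gap specification and $\mathcal S=\cXl$ otherwise. Suppose that
\[
\text{(a)}\quad\lambda n^2\xi\lesssim PT,\qquad\qquad\text{(b)}\quad\lambda Q(Q+n)\lesssim P.
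\]
Then $\mathcal R(\hat\bX,\mathcal S)\geq1-o(1)$ uniformly over plain estimators of degree $D$. The same holds for assisted estimators, provided that in the drift specification we also have
\[
\text{(c)}\quad Q\geq\lambda b\,(1\vee m/T).
\]
\end{proposition}

\begin{proof}
Draw an independent, uniformly distributed entry $(\bi_0,t_0)$, and regard it as a spell $e=0$ with one date. Write $x_0$ and $\hat x_0$ for its value and its estimate. For any spell, let $t_e^*$ be its first date with $a_t=1$, or its first date if there is none. Its \emph{phase} is
\[
\phi_e=\psi_{\bi_e}+\theta_{t_e^*}\in\Z_Q.
\]
A spell meets at most two years. This gives the following property.
\begin{itemize}
\item[($*$)] Given the dates of a spell and its phase, the mean of its values does not depend on $\alpha$ or on its label. It depends on $\eta$ only in the drift specification, and only if the spell lies within one epoch $k$. It then depends on $\eta_k$ alone, and changing $\eta_k$ moves each entry by at most $2\pi/Q$.
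\end{itemize}
We add the phases of the anonymous spells to $\mathcal A$. For plain estimators, $\mathcal A$ is empty.

\smallskip
\emph{Step 1: balanced loadings.} For $\beta\in\Z_Q$, let $\hat\alpha_j(\beta)$ be the average of $\exp(2\pi\sqrt{-1}\,\beta\alpha_{j,i}/Q)$ over $i\in[N_j]$. Let
\[
\mathcal B=\big\{|\hat\alpha_j(\beta)|^2\leq C_0D\ell/N_j\ \text{for all }j<d\text{ and }\beta\neq0\big\}.
\]
By Hoeffding's inequality, $\Pr(\mathcal B^c)\leq4dQe^{-C_0D\ell/4}$.

We check that $\bX\in\mathcal S$ on $\mathcal B$ for large $T$. The tensor \eqref{eq:cycle} has loading rows $(\cos,\sin)(2\pi\alpha_{j,i}/Q)$ and factors $f_t^\top=a_t(\cos,\sin)(\pi t/2+2\pi\theta_t/Q)$. Its core has entries $\cos(\pi(k_1+\dots+k_d)/2)$, $k_j\in\{0,1\}$, so $\bG_{(j)}\bG_{(j)}^\top=2^{d-2}I$. For $j<d$, the eigenvalues of $\Lambda_j^\top\Lambda_j/N_j$ are $(1\pm|\hat\alpha_j(2)|)/2\to1/2$. Two consecutive dates of a year with $a_t=1$ satisfy $f_tf_t^\top+f_{t+1}f_{t+1}^\top=I$. There are at least $T/8$ disjoint such pairs. Outside the gap specification, any $h\geq3$ consecutive dates contain at least $1\vee(h-2)/2\geq h/4$ disjoint such pairs.

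Next we construct a signed weight, supported on $\mathcal B$, that preserves low-order marginals of $\alpha$. Let $\mathcal V$ be the span of the functions of at most $d(D+1)$ coordinates of $\alpha$. Let $\Pi$ be the orthogonal projection on $\mathcal V$ under the uniform law, and put $\mathcal Tg=\Pi(\mathbf 1_{\mathcal B^c}g)$ for $g\in\mathcal V$. The operator $\mathcal T$ is positive semidefinite. The space $\mathcal V$ has dimension $e^{O(D\ell)}$ and an orthonormal basis of characters, which have modulus one. For $C_0$ large enough,
\[
\|\mathcal T\|\leq\operatorname{tr}\mathcal T=\dim(\mathcal V)\Pr(\mathcal B^c)=o(1).
\]
Put $\omega=\mathbf 1_{\mathcal B}\,(I-\mathcal T)^{-1}1$. Then $\Pi\omega=1$, so under the uniform law
\begin{equation}\label{eq:omega}
\E[\omega g]=\E g\quad\text{for all }g\in\mathcal V,\qquad\E\omega^2=\langle1,(I-\mathcal T)^{-1}1\rangle=1+o(1).
\end{equation}

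Let $\mathbb P$ be the joint law of the parameters and the data when $\alpha$ is conditioned on $\mathcal B$. Define a reference law $\mathbb P'$ by two changes. First, $\alpha$ is not conditioned. Second, the anonymous phases are i.i.d.\ uniform on $\Z_Q$, and the anonymous values are generated from them as in ($*$). Under $\mathbb P'$, the variable $\alpha$ is independent of $(\mathcal A,\eta,\Omega,\bi_0,t_0)$. Steps 2--4 take place under $\mathbb P'$, with expectation $\E'$.

\smallskip
\emph{Step 2: the anonymous sample leaves many increments uniform.} By ($*$), the $\eta_k$ are independent given $\mathcal A$. Let $\mu_k$ be their conditional laws. The law $\mu_0$ is uniform, and so are the others except in the assisted drift case.

In that case, by Chernoff's inequality, w.p.a.1 every epoch contains at most $C(Qm/T+\ell)$ anonymous spells. By ($*$) and (c), changing $\eta_k$ then moves the vector of all their means by a squared distance of at most
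\[
C(Qm/T+\ell)\,b/Q^2\leq C/\lambda.
\]
The log-likelihood ratio of any value of $\eta_k$ against the true one is thus conditionally Gaussian, with mean and variance $O(1/\lambda)$. There are at most $TQ=e^{O(\ell)}$ such ratios, so their largest absolute value is $O_P(\sqrt{\ell/\lambda})=o_P(1)$.

In all cases, therefore, w.p.a.1 every $\mu_k$ is at least $1/(2Q)$ everywhere. On this event, which is determined by $\mathcal A$, toss for each epoch $k$ a separate coin with probability of heads $1/(2Q\mu_k(\eta_k))$. Given $\mathcal A$, the coins are independent and fair. Given $\mathcal A$ and the coins, the $\eta_k$ are independent, and those with heads are exactly uniform.

Put $J=\lceil CD\ell\rceil$ with $C$ large. By Hoeffding's inequality, w.p.a.1 every run of $J$ consecutive epochs has at least $2D+3$ heads.

\smallskip
\emph{Step 3: the pattern has no small closed set.} Define $d$ graphs on the spells $\{0,\dots,n\}$. For $j<d$, graph $j$ joins two spells that have the same $j^{\rm th}$ index. Graph $d$ joins them if $|t_e-t_{e'}|\leq(J+2)\xi$. Call a non-empty set of spells \emph{closed} if it induces no isolated vertex in any of these graphs.

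A graph on $s$ vertices without isolated vertices contains a forest with at least $s/2$ edges, and there are at most $s^s$ forests. Removing leaves one at a time shows that such a forest is present in graph $j$ with probability at most $q_j^{s/2}$. Here $q_j=1/N_j$ for $j<d$, and $q_d=1\wedge(CJ\xi/T)$. The $d$ graphs are independent. So the expected number of closed sets of size at most $D+1$ is at most
\[
\sum_{s=2}^{D+1}\left(\frac{(n+1)^2(D+1)^{2d}\,CJ\xi}{PT}\right)^{s/2}.
\]
By (a), the term in parentheses is $O(D^{2d+1}\ell/\lambda)=o(1)$, so the sum vanishes.

Let $\mathcal G$ be the event that all $\mu_k\geq1/(2Q)$, that every run of $J$ epochs has at least $2D+3$ heads, and that there is no closed set of size at most $D+1$. Then $\mathbb P'(\mathcal G)\to1$.

\smallskip
\emph{Step 4: exact orthogonality.} Fix $S\subset[n]$ with $|S|\leq D$, and put $S_0=S\cup\{0\}$. Condition on $\Omega$, $(\bi_0,t_0)$, $\mathcal A$, and the coins, and suppose that $\mathcal G$ occurs. Call an epoch \emph{free} if its coin shows heads and no spell of $S_0$ meets it. Each spell meets at most two epochs, so every run of $J$ epochs contains a free one. Condition further on $\eta_k$ for all epochs that are not free. The remaining variables are $\alpha$, $\eta_0$, and the free $\eta_k$. They are independent and uniform, and each $\phi_e$, $e\in S_0$, is an affine function of them.

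We claim that $(\phi_e)_{e\in S_0}$ is uniform on $\Z_Q^{S_0}$. By Fourier inversion, it suffices to show that for every non-zero $\beta\in\Z_Q^{S_0}$, some remaining variable has a non-zero coefficient in $\sum_e\beta_e\phi_e$. The support of $\beta$ is not closed, so one of its members $e$ is isolated within the support in some graph $j$.

If $j<d$, then $\alpha_{j,i_{e,j}}$ has coefficient $\beta_e\neq0$.

If $j=d$, then at least $J$ whole epochs separate $e$ from every other member of the support. Let $\beta_+$ be the sum of $\beta_{e'}$ over the members that come after $e$.
\begin{itemize}
\item If $\beta_+\neq0$, take a free epoch $k$ among the $J$ that follow $e$. Then $\eta_k$ has coefficient $\beta_+$.
\item If $\beta_+=0$ and some member precedes $e$, take a free epoch $k$ among the $J$ that precede $e$. Then $\eta_k$ has coefficient $\beta_e$.
\item If $\beta_+=0$ and no member precedes $e$, then $\eta_0$ has coefficient $\beta_e$.
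\end{itemize}
This proves the claim.

By ($*$), the values $(y_e)_{e\in S}$ are determined by $(\phi_e)_{e\in S}$, the conditioning variables, and independent noise. They are therefore conditionally independent of $x_0=a_{t_0}\cos(\pi t_0/2+2\pi\phi_0/Q)$, which has conditional mean zero. Writing $g_S$ for the term of $\hat x_0$ indexed by $S$, we obtain $\E'[\mathbf 1_{\mathcal G}\,x_0g_S]=0$.

Now fix $\Omega$, $(\bi_0,t_0)$, $\mathcal A$, $\eta$, the coins, and the noise of the labeled spells. Then $\alpha$ is still uniform, and $\mathbf 1_{\mathcal G}\,x_0g_S$ belongs to $\mathcal V$ as a function of $\alpha$. By \eqref{eq:omega}, inserting $\omega$ does not change its expectation. Summing over $S$ and integrating out the coins,
\begin{equation}\label{eq:orth}
\E'[\omega\gamma\,x_0\hat x_0]=0,\qquad\text{where }\gamma=\mathbb P'(\mathcal G\mid\mathcal A,\eta,\Omega,\bi_0,t_0)\in[0,1].
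\end{equation}

\smallskip
\emph{Step 5: change of measure.} Let $p_\alpha$ be the law of $\psi_\bi$ on $\Z_Q$ for a uniform label. Its Fourier coefficients are $\hat p_\alpha(\beta)=\prod_{j<d}\hat\alpha_j(\beta)$. On $\mathcal B$, we have $|\hat p_\alpha(\beta)|^2\leq(C_0D\ell)^{d-1}/P$ for $\beta\neq0$. By (b), $\max_\phi|Qp_\alpha(\phi)-1|=o(1)$. By Parseval's identity and (b) again,
\[
\chi_\alpha:=\frac1Q\sum_\phi\frac{1}{Qp_\alpha(\phi)}-1=\frac1Q\sum_\phi\frac{(Qp_\alpha(\phi)-1)^2}{Qp_\alpha(\phi)}\leq2\sum_{\beta\neq0}|\hat p_\alpha(\beta)|^2=o(1/n),
\]
uniformly on $\mathcal B$. On $\mathcal B$, the density of $\mathbb P'$ with respect to $\mathbb P$ is
\[
L=\Pr(\mathcal B)\prod_{e\text{ anonymous}}\frac{1}{Qp_\alpha(\phi_e-\theta_{t_e^*})},
\]
and $\E'[L\mid\alpha]\leq(1+\chi_\alpha)^n=1+o(1)$.

Put $H=\omega\gamma L$, and let $\E$ now refer to $\mathbb P$. Since $\omega$ vanishes outside $\mathcal B$, equations \eqref{eq:omega} and \eqref{eq:orth} give
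\[
\E[Hx_0\hat x_0]=0,\qquad\E H=\E'\omega\cdot\E'\gamma\to1,\qquad\E H^2\leq\E'[\omega^2L]\leq1+o(1).
\]
Hence $\epsilon^2:=\E(1-H)^2\to0$, and $\epsilon$ does not depend on the estimator. As $|x_0|\leq1$,
\[
|\E x_0\hat x_0|=|\E[(1-H)x_0\hat x_0]|\leq\epsilon\,(\E\hat x_0^2)^{1/2}.
\]
It follows that $\E(\hat x_0-x_0)^2\geq\E x_0^2-\epsilon^2$. Under $\mathbb P$ we have $\bX\in\mathcal S$, so the left side is at most $\mathcal R(\hat\bX,\mathcal S)\,\E x_0^2$, and $\E x_0^2\geq c$. This proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Note that $(D\ell)^{4d+4}=\lambda^2$. We first treat two cases in which every estimator fails. Both use rank-one tensors in $\cXl$, built from independent uniform signs $s_1,s_2,\dots$.

If $m\leq T/\lambda$, take $x_{\bi,t}=s_t$. A given date is covered by a labeled or anonymous spell with probability at most $2m/T\to0$. Otherwise its sign has posterior mean zero.

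If $m\leq bN_j/\lambda$ for some $j<d$, take $x_{\bi,t}=s_{i_j}$. Reveal the sum of all $N_j$ signs, together with the at most $n=o(N_j)$ signs that occur in labeled spells. The law of $\mathcal A$ depends only on the sum, so the data contain no further information. The posterior mean of an unrevealed sign is then the average of the unrevealed signs. Its second moment is at most $1/(N_j-n)\to0$.

In both cases the Bayes risk is $1-o(1)$. From now on, $m>T/\lambda$ and $m>b\bar N/\lambda$.

\smallskip
\emph{Parts (i) and (iii).} The hypothesis now forces $m^2\leq PTb/\lambda^4$. Take $Q=3$, with the gap specification for (i) and the drift specification for (iii). Then $\xi\leq3b$, and
\[
n^2\xi\leq\frac{3m^2}{b}\leq\frac{3PT}{\lambda^4},\qquad n\leq\frac{\lambda m^2}{bT}\leq\frac{P}{\lambda^3}.
\]
So (a) and (b) hold, and Proposition~\ref{prop} applies.

\smallskip
\emph{Part (ii).} If $m\leq b\sqrt P/\lambda$, then $n^2\leq P/\lambda^2$, and the flat specification with $Q=3$ satisfies (a) and (b).

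Otherwise $b<\lambda m/\sqrt P$, and the hypothesis forces $m^3\leq PT^2/\lambda^6$. Take the drift specification with
\[
Q=\lceil\lambda^2bm/T\rceil.
\]
Since $\lambda m/T>1$, condition (c) holds and $Q\leq2\lambda^2bm/T$. Moreover,
\begin{align*}
n^2\xi&=\frac{m^2Q}{b}\leq\frac{2\lambda^2m^3}{T}\leq\frac{2PT}{\lambda^4},\\
nQ&\leq\frac{2\lambda^2m^2}{T}\leq\frac{2\lambda^3m^3}{T^2}\leq\frac{2P}{\lambda^3},\\
Q&\leq\frac{2\lambda^3m^2}{T\sqrt P}\leq\frac{2\lambda^4m^3}{T^2\sqrt P}\leq\frac{2\sqrt P}{\lambda^2}.
\end{align*}
So (a) and (b) hold as well, and Proposition~\ref{prop} completes the proof.
\end{proof}

\end{document}
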